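# LEARNING A STATIONARY POLICY CAN COST AS MUCH AS LEARNING THE MDP: SAMPLE COMPLEXITY WITHOUT EXPONENTIAL DISCOUNTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider an agent that explores an MDP with $S$ states and $A$ actions and must then return a stationary policy with near-optimal $T$-step average return. Uniform shattering shows that this can take about one step of experience per state. We prove that the minimax cost of regret $\epsilon$ is $\Theta(S^2AT/\epsilon^2)$ simulator steps, provided $S\ge\max\{400,\log(SA)\}$, $T\gtrsim\log_A(SA)$ and $\epsilon$ is small. In the worst case, therefore, no agent does more than a constant factor better than estimating the whole MDP. The lower bound holds for every continuous time preference on time scale $T$ except exponential discounting, for which the cost is known to be nearly linear in $S$. For the average return we also determine, up to logarithms, the cumulative regret of agents that deploy stationary policies.

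## 1 INTRODUCTION

How much experience does a reinforcement learning (RL) agent need before it can count on having small regret? Fraser & Létourneau (2022) pose this question for an agent that explores for $N$ steps and then proposes a stationary policy. The policy is compared with the best stationary policy in $T$-step average return. They obtain a lower bound on regret whenever $N$ is below the number of states that the MDP family uniformly shatters. That number is at most $S$, so the true threshold is left open.

The neighbouring theory suggests a threshold linear in $S$. Kearns & Singh (1998) observed that a good policy can be learned from far fewer samples than there are transition probabilities. For discounted return the minimax cost is $\tilde\Theta(SAT/\epsilon^2)$, where $T$ is the effective horizon and returns lie in $[0,1]$ (Azar et al., 2013; Li et al., 2024). For $T$-step return, a time-dependent policy can be learned in $\tilde O(SAT^2/\epsilon^2)$ steps (Zhang et al., 2024). Lower bounds quadratic in $S$ are known when the agent must serve all reward functions (Jin et al., 2020) or evaluate all policies (Yin & Wang, 2021). We know of no published bound of this order for finding one policy, for one known reward, in one fully observed MDP. Stationary policies under a time limit have instead been studied computationally (Mundhenk et al., 2000) and empirically (Pardo et al., 2018).

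We show that the threshold is quadratic. Suppose each state-action pair has at most $b$ successors, where $400\le b\le S$. For $T\gtrsim\log_A(SA)$ and small $\epsilon$, every agent needs $\Omega(SAbT/\epsilon^2)$ steps. This holds even if it has a simulator and knows the rewards and the interaction graph (Theorem 1). When $b\ge\log(SA)$, estimating the whole MDP matches the bound up to a constant (Theorem 2).

The cause is preference reversal. Exponential discounting is the only time preference under which a common delay never reverses the ranking of two rewards (Strotz, 1955; see also Lattimore & Hutter, 2014). We show that a single reversal suffices for the lower bound. It therefore holds for every continuous non-exponential time preference, including truncated discounting and mixtures of discount factors like those of Fedus et al. (2019). Among continuous time preferences, exponential discounting is thus the only one under which stationary policies can always be learned at a cost nearly linear in $S$.

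Two further results concern the average return. Agents that deploy stationary policies have minimax cumulative regret $\tilde\Theta(\min\{K,S\sqrt{AK}\})$ over $K$ episodes, again for $S\ge400$ and $T\gtrsim\log_A(SA)$ (Theorem 3). With time-dependent policies the leading term is $\tilde O(\sqrt{SAK})$ (Zhang et al., 2021; Zhou et al., 2026). Finally, letting the returned policy change its rule at $k$ times does not remove the quadratic cost at accuracy of order $1/k$, when $k\log_A(SA)\lesssim T\le S/20$ (Theorem 4).

The lower bounds are the main contribution. They borrow the selection tree and slow self-loops of earlier RL lower bounds (Azar et al., 2013; Domingues et al., 2021). They also use the contrast between satisfiable and random parity constraints (Bogdanov et al., 2002), and a second-moment calculation of the kind used for planted partitions (Mossel et al., 2015). The new step realizes such constraints in the return of a stationary policy. The upper bounds use standard methods and make no claim of computational efficiency.

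## 2 COMPLEXITY OF STATIONARY POLICIES - PAYING FOR EVERY TRANSITION

### 2.1 Setting and notation

An MDP $M$ has $S$ states, $A\ge2$ actions, time-homogeneous dynamics, rewards $R(s,a,s')\in[0,1]$, and an initial distribution that is known to the agent. We write $M(s,a)$ for the joint law of next state and reward. The family $\mathcal M(S,A,b)$ consists of the MDPs in which every pair $(s,a)$ has at most $b$ possible successors. Taking $b=S$ gives all MDPs. The *interaction graph* records which transitions are possible.

A *step of experience* is a draw from $M(s,a)$ at a pair that the agent chooses, adaptively and possibly at random. Such an agent can simulate trajectories, with or without resets. Our lower bounds therefore cover both on-policy and off-policy exploration.

A stationary policy maps states to actions. In the lower bounds the agent may also return a map from states to distributions over actions.

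For discrete laws put $H^2(P,Q)=1-\sum\sqrt{PQ}$. The Hellinger distance $H$ is a metric, and $\mathrm{TV}\le\sqrt2H$ and $2H^2\le\mathrm{KL}$. Logarithms are natural unless a base is shown.

### 2.2 Weighted return and regret

A *time preference* is a continuous nonincreasing function $W:[0,\infty)\to[0,1]$ with $W(0)=1$ and $W(x)\to0$ as $x\to\infty$. It gives the share of weight that lies after time $xT$, where the positive integer $T$ is the time scale. The expected return is

$$J_M(\pi)=\mathbb E\sum_{t\ge0}w_t\,R(s_t,a_t,s_{t+1}),\qquad w_t=W\Big(\frac tT\Big)-W\Big(\frac{t+1}T\Big).$$

The choice $W(x)=(1-x)_+$ gives the $T$-step average. We call $W$ *exponential* if $W(x)=e^{-cx}$ for some $c>0$. This gives the normalized discounted return with $\gamma=e^{-c/T}$.

Let $J_M^*$ be the largest return of a deterministic stationary policy. The *regret* of $\pi$ is $J_M^*-J_M(\pi)$. Let $N^*(\epsilon)$ be the least number of steps with which some agent returns a stationary policy of expected regret at most $\epsilon$ on every MDP in $\mathcal M(S,A,b)$.

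### 2.3 Preference reversal

Suppose an agent arrives at a state after a random delay and faces a choice. It can wait longer and then earn reward $1$ forever. Alternatively, it can start earning at once, but only with probability $p$. Let $E_\lambda$ and $E$ be independent exponential variables with rates $\lambda$ and $1$.

**Definition 1.** A *reversal* for $W$ is a triple $\lambda_1,\lambda_2>0$, $p\in(0,1)$ such that

$$\mathbb EW(E_{\lambda_1}+E)>p\,\mathbb EW(E_{\lambda_1}),\qquad \mathbb EW(E_{\lambda_2}+E)<p\,\mathbb EW(E_{\lambda_2}).$$

**Lemma 1.** *Every non-exponential time preference has a reversal.*

*Proof.* Put $f(\lambda)=\mathbb EW(E_\lambda)\in(0,1)$ and $g(\lambda)=\mathbb EW(E_\lambda+E)$. Then $0<g/f\le1$. If $g/f$ takes two different values, any $p$ strictly between them gives a reversal.

Suppose instead that $g/f$ is constant. Letting $\lambda\to\infty$ shows that the constant is $f(1)$. For $\lambda\ne1$, the density of $E_\lambda+E$ is $\frac{\lambda}{1-\lambda}(e^{-\lambda x}-e^{-x})$, so

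$$\frac{f(\lambda)-\lambda f(1)}{1-\lambda}=f(1)f(\lambda).$$

Solving gives $f(\lambda)=\lambda/(\lambda+c)$ with $c=1/f(1)-1>0$. The Laplace transform of $W$ is then $1/(\lambda+c)$. Since $W$ is continuous, $W(x)=e^{-cx}$. □

**Remark 1.** A stationary policy must treat the two kinds of arrival alike. Its best action depends on which kind carries more weight, and its gain is the absolute value of a difference of arrival probabilities. We build a hard problem out of these absolute values.

### 2.4 Hiding a good action

Fix an integer $m\ge1$ and a number $0<\eta\le1/40$, and put $n=48m$. Consider a bipartite multigraph with $m$ vertices on each side and edges $(u_j,v_j)$, $j\in[n]$. For an assignment $y$ of signs to the vertices, put $(\partial y)_j=y(u_j)y(v_j)$. For $x\in\{\pm1\}^n$ define

$$\mathrm{val}(x)=\max_y\frac1n\sum_{j}x_j(\partial y)_j .$$

Let $\mathcal C=[n]\times\{\pm1\}^2$, and let $D_x$ be the probability distribution

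$$D_x(j,\alpha,\beta)=\frac{1-\eta x_j\alpha\beta}{4n}$$

on $\mathcal C$. For $z:\mathcal C\to\{\pm1\}$ put

$$\Phi(x,y,z)=\frac1{4n}\sum_{(j,\alpha,\beta)\in\mathcal C}z(j,\alpha,\beta)\,\big[1+\alpha y(u_j)+\beta y(v_j)-\eta x_j\alpha\beta\big].$$

**Lemma 2.** $\max_{y,z}\Phi(x,y,z)=\frac32+\frac\eta2\,\mathrm{val}(x)$.

*Proof.* Fix $y$ and $j$, and put $e=\eta x_j(\partial y)_j$. As $(\alpha,\beta)$ varies, the bracket takes the values $3-e$, $1+e$, $1+e$ and $-1-e$. The best $z$ turns these into their absolute values, which sum to $6+2e$. Now sum over $j$ and maximize over $y$. □

Call a random vector $x$ *planted* if $x=\partial y$ for uniform $y$. A planted vector has $\mathrm{val}(x)=1$. Call $x$ a *decoy* if it is uniform conditioned on $\mathrm{val}(x)\le1/2$. For uniform $x$ and any graph, Hoeffding's inequality gives

$$\Pr[\mathrm{val}(x)>1/2]\le2^{2m}e^{-n/8}\le1/100. \tag{1}$$

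Now take $L\ge4$ *arms* with independent hidden vectors $x^1,\dots,x^L$. Pulling arm $i$ returns a fresh sample from $D_{x^i}$ with probability $q$, and nothing otherwise. Under $\mathbb P_0$ all the vectors are decoys. Under $\mathbb P_i$ the vector $x^i$ is planted and the others are decoys.

**Lemma 3.** *There is a graph, depending only on $m$ and $\eta$, with the following property. Suppose an agent makes at most $N$ pulls, where $qN\le Lm/(200\eta^2)$. Then for any events $F_1,\dots,F_L$ determined by its output,*

$$\frac1L\sum_i\mathbb P_i(F_i)\ge\frac1L\sum_i\mathbb P_0(F_i)-\frac14. \tag{2}$$

*In particular, any guess $\hat\imath$ of the planted arm satisfies $\frac1L\sum_i\mathbb P_i(\hat\imath\ne i)\ge\frac12$.*

*Proof.* Put $\ell=m/(40\eta^2)\ge40$. We first find a graph for which the laws of $\lfloor\ell\rfloor$ samples from a planted arm and from a decoy arm are within total variation $1/20$.

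Draw a Poisson number of samples from $D_x$, with mean $2\ell$. For each edge $j$, count the samples with $\alpha\beta=1$ and those with $\alpha\beta=-1$. These counts are sufficient for $x$. Given $x$, they are independent Poisson variables with means $(\ell/n)(1\mp\eta x_j)$.

Let $P_\pm$ be the law of the two counts of an edge when $x_j=\pm1$. Write $P_\pm=(1\pm\psi)\bar P$, where $\bar P=(P_++P_-)/2$. Then $\mathbb E_{\bar P}\psi=0$. Poisson laws with means $\mu,\mu'$ have $H^2=1-e^{-(\sqrt\mu-\sqrt{\mu'})^2/2}$, so

$$\xi:=\mathbb E_{\bar P}\psi^2=\sum\frac{(P_+-P_-)^2}{2(P_++P_-)}\le2H^2(P_+,P_-)\le\frac{2\ell}n\big(\sqrt{1+\eta}-\sqrt{1-\eta}\big)^2\le\frac{4\ell\eta^2}n .$$

Hence $\sigma:=n\xi/m\le1/10$.

Under uniform $x$ the counts have law $\bar P^{\otimes n}$. The likelihood ratio of the planted law to this one is $\mathbb E_y\prod_j(1+(\partial y)_j\psi_j)$, where $\psi_j$ is $\psi$ evaluated at the counts of edge $j$. Its second moment is

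$$1+\chi^2=\mathbb E_{y,y'}\prod_j\big(1+\xi(\partial y)_j(\partial y')_j\big)=\mathbb E_y\prod_j\big(1+\xi(\partial y)_j\big).$$

Choose all endpoints $u_j,v_j$ independently and uniformly. Let $Y_1,Y_2$ be the sums of $y$ over the two sides, divided by $\sqrt m$. They are independent and satisfy $\mathbb Ee^{tY_i}\le e^{t^2/2}$. Averaging over the graph gives

$$\mathbb E(1+\chi^2)=\mathbb E\Big(1+\frac{\xi Y_1Y_2}m\Big)^n\le\mathbb Ee^{\sigma Y_1Y_2}\le\mathbb Ee^{\sigma^2Y_1^2/2}\le(1-\sigma^2)^{-1/2}\le1.0051.$$

The next-to-last inequality follows by writing $e^{\sigma^2Y_1^2/2}=\mathbb E_Ze^{\sigma Y_1Z}$ with $Z$ standard normal.

Fix a graph with $\chi^2\le0.0051$. The total variation between the Poissonized samples is at most $\frac12\sqrt{\chi^2}\le0.036$. The number of samples is independent of $x$, and by Chebyshev's inequality it is at least $\ell$ with probability at least $0.95$. So the total variation for $\lfloor\ell\rfloor$ samples is at most $0.036/0.95<0.04$. By (1), replacing uniform $x$ by a decoy adds at most $0.01$. This gives the bound $1/20$.

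Now give each arm an infinite tape of samples, read in order. Let $N_i$ be the number of entries read from tape $i$. The event $F_i\cap\{N_i\le\ell\}$ depends on tape $i$ only through its first $\lfloor\ell\rfloor$ entries. The other tapes and all coin tosses are independent of tape $i$, and have the same law under $\mathbb P_0$ and $\mathbb P_i$. Therefore

$$\mathbb P_i(F_i)\ge\mathbb P_0(F_i)-\mathbb P_0(N_i>\ell)-\tfrac1{20}.$$

Since $\mathbb E_0\sum_iN_i\le qN\le L\ell/5$, averaging over $i$ and applying Markov's inequality proves (2). For the last claim take $F_i=\{\hat\imath\ne i\}$, whose average probability under $\mathbb P_0$ is $1-1/L\ge3/4$. □

### 2.5 Regret bounds

**Theorem 1.** *Let $W$ be a non-exponential time preference. There are $c,C>0$, depending only on $W$, such that the following holds whenever*

$$400\le b\le S,\qquad T\ge C\log_A(SA),\qquad0<\epsilon\le c,\qquad N\le c\,\frac{SAbT}{\epsilon^2}.$$

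*Every agent that returns a stationary policy after $N$ steps has expected regret above $\epsilon$ on some $M\in\mathcal M(S,A,b)$. Every agent that instead returns an estimate of $J_M^*$ has expected absolute error above $\epsilon$ on some such $M$. Both claims hold within a subfamily whose members share their rewards, initial distribution and interaction graph.*

*Proof.* Take a reversal $(\lambda_1,\lambda_2,p)$ from Lemma 1, and take $C>\max\{1,\lambda_1,\lambda_2\}$. Let $m=\lfloor b/400\rfloor$. Use the graph of Lemma 3, with $\eta$ to be chosen below. Where a state has a binary decision, its first action means $+1$ and all its other actions mean $-1$.

*The states.* The MDP has five parts.

1. There are absorbing states $s_+$ and $s_-$. A step from $s_+$ earns $1$, and all other steps earn $0$. A waiting state moves to $s_+$ with probability $1/T$ and otherwise stays put.
2. Each element of $\mathcal C$ is a *choice state*. Action $+1$ leads to the waiting state. Action $-1$ leads to $s_+$ with probability $p$ and otherwise to $s_-$.
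3. Each non-isolated vertex of the graph is a state, which stays put with probability $1-\lambda_1/T$. Otherwise it moves to a choice state $(j,\alpha,\beta)$, where $j$ is a uniform incident edge. At a left vertex, $\alpha$ is the action and $\beta$ is uniform. At a right vertex, $\beta$ is the action and $\alpha$ is uniform.
4. A deterministic tree lets the agent steer from its root to any of $d=\lfloor S/12\rfloor$ leaves. All leaves have depth $h=\lceil\log_Ad\rceil\le\log_A(SA)$. There are $\lceil d/A^i\rceil$ nodes at height $i$, and spare actions duplicate other actions. Each leaf-action pair is an arm, so $L=dA$. Arm $i$ stays put with probability $1-\lambda_1/T$, and otherwise moves to a choice state drawn from $D_{x^i}$.
5. A *counterweight* state stays put with probability $1-\lambda_2/T$, and otherwise moves to a uniform choice state.

The tree has at most $2d+h+1\le S/4$ states. The other parts have at most $194m+4\le S/2$ states. We pad with unreachable absorbing states. Every pair has at most $4n+1\le b$ successors. Only the arms depend on the hidden vectors, and their supports do not.

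The process starts in one of four *branches*: at $u_j$ for uniform $j$, at $v_j$ for uniform $j$, at the root, or at the counterweight.

*The branch probabilities.* Let $\tau_B$ be the time at which branch $B$ reaches a choice state. It is geometric with parameter $\lambda_1/T$ in the first two branches, and $h$ plus such a variable in the third. In the fourth it is geometric with parameter $\lambda_2/T$. Under a stationary policy it is independent of which choice state is reached.

Entering $s_+$ at time $t$ gives return $W(t/T)$. Given branch $B$ and action $a\in\{\pm1\}$ at the choice state, the expected return is therefore $\bar J_B+a\theta_B$, where $\bar J_B$ is a constant and

$$2\theta_B=\mathbb EW\Big(\frac{\tau_B+1+G}T\Big)-p\,\mathbb EW\Big(\frac{\tau_B+1}T\Big).$$

Here $G$ is an independent geometric variable with parameter $1/T$.

A geometric variable with parameter $\lambda/T$, divided by $T$, converges in law to $E_\lambda$. Also $(h+1)/T\le2/C$, and $W$ is bounded and uniformly continuous. So for large enough $C$ there is $\theta>0$, depending only on $W$, with $\theta_B\ge\theta$ in the first three branches and $\theta_B\le-\theta$ in the fourth.

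Give each of the first three branches probability $\kappa/\theta_B$, and give the fourth probability $2\kappa/|\theta_B|$. The normalizing constant satisfies $\kappa\ge\theta/5$.

*The return.* A deterministic stationary policy selects an arm $i$, signs $y$ at the vertices and signs $z$ at the choice states. The four branches reach $(j,\alpha,\beta)$ with probabilities

$$\frac{1+\alpha y(u_j)}{4n},\qquad\frac{1+\beta y(v_j)}{4n},\qquad\frac{1-\eta x^i_j\alpha\beta}{4n},\qquad\frac1{4n}.$$

These enter the coefficient of $z(j,\alpha,\beta)$ with weights $\kappa,\kappa,\kappa,-2\kappa$. Hence

$$J_M(\pi)=J_0+\kappa\,\Phi(x^i,y,z), \tag{3}$$

where $J_0$ depends on neither the policy nor the hidden vectors. By Lemma 2, the best return with a planted arm is $J_0+\kappa(\frac32+\frac\eta2)$. With a decoy it is at most $J_0+\kappa(\frac32+\frac\eta4)$.

No state is re-entered after being left, and no holding probability depends on the action. A randomized stationary policy thus has the average return of the deterministic policies obtained by drawing each state's action once. So we may assume that the agent returns a deterministic policy.

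*The bound.* Put $\eta=110\epsilon/\theta$, which is at most $1/40$ for small $c$. Each step of experience can be simulated with at most one pull, where $q=\lambda_1/T$. Since $L\ge SA/24$ and $m\ge b/800$, the hypothesis of Lemma 3 holds for small $c$.

Plant a uniformly random arm. The returned policy selects a decoy with probability at least $1/2$. Its expected regret is at least $\kappa\eta/8\ge\theta\eta/40>\epsilon$. The same is then true for some fixed choice of hidden vectors.

For estimation, let $F$ be the event that the estimate is below $J_0+\kappa(\frac32+\frac{3\eta}8)$. By (2),

$$\frac1L\sum_i\mathbb P_i(F)+\mathbb P_0(F^c)\ge\frac34.$$

One of the two terms is at least $3/8$, and each describes an error of at least $\kappa\eta/8$. The expected error on some MDP is therefore at least $3\theta\eta/320>\epsilon$. □

**Remark 2.** Without the vertex states, the worth of an arm would be an $\ell_1$ distance between $D_x$ and a known vector. At fixed accuracy such distances can be estimated from $O(b/\log b)$ samples (Valiant & Valiant, 2011). The vertex states remove this logarithmic saving.

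**Remark 3.** The condition on $T$ cannot be dropped. For the average return, uniform exploration with importance weighting evaluates all stationary policies from $O(A^TS\log A/\epsilon^2)$ episodes, by Bernstein's inequality and a union bound (cf. Kearns et al., 1999). For $A=2$ and $T\le\frac12\log_2S$, this is $O(S^{3/2}/\epsilon^2)$.

The upper bounds use a result of Agrawal (2020). If $\hat P$ is the empirical law of $k$ independent samples from a law $P$ with at most $b$ atoms, then $\mathbb Ee^{t\,\mathrm{KL}(\hat P\|P)}\le(1-t/k)^{-(b-1)}$ for $0\le t<k$. Taking $t=k/2$ gives

$$\mathbb E\,e^{kH^2(\hat P,P)}\le2^b. \tag{4}$$

**Theorem 2.** *Let $W$ be any time preference, and put $\omega=\int_0^\infty\sqrt{1+x}\,(-dW(x))$. Then*

$$N^*(\epsilon)\le SA\left\lceil\frac{8\omega^2\,(b+\log(SA))\,T}{\epsilon^2}\right\rceil .$$

*The bound also holds with $2\sqrt{1+x_0}$ in place of $\omega$, for any $x_0$ with $W(x_0)\le\epsilon/4$.*

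*Proof.* Draw $k$ samples at each pair, where $k$ is the rounded quantity above. Return the best stationary policy of the empirical MDP $\hat M$. Put $\Delta=\max_{s,a}H^2(\hat M(s,a),M(s,a))$. By (4) and Jensen's inequality, $\mathbb E\Delta\le(b+\log(SA))/k$.

Under any policy, the laws of the first $t+1$ transitions in $M$ and $\hat M$ satisfy $1-H^2\ge(1-\Delta)^{t+1}$. Their total variation is thus at most $\sqrt{2(t+1)\Delta}$. So, for all $\pi$ at once,

$$|J_M(\pi)-J_{\hat M}(\pi)|\le\int_0^\infty\min\Big\{1,\sqrt{2T(1+x)\Delta}\Big\}\,(-dW(x)).$$

The regret is at most twice this integral. The integral is at most $\omega\sqrt{2T\Delta}$, and also at most $W(x_0)+\sqrt{2T(1+x_0)\Delta}$. Taking expectations proves both claims. □

**Corollary 1.** *Fix a time preference $W$. Suppose $\max\{400,\log(SA)\}\le b\le S$, $T\ge C\log_A(SA)$ and $\epsilon\le c$. Here and below the constants depend only on $W$.*

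1. *If $W$ is exponential, then $N^*(\epsilon)=O\big(SAT\epsilon^{-2}\log(SAT/\epsilon)\big)$.*
2. *If $W$ is not exponential and $\omega<\infty$, then $N^*(\epsilon)=\Theta(SAbT/\epsilon^2)$. If $\omega=\infty$, the same holds with an upper constant that may also depend on $\epsilon$.*

*Proof.* Part 2 combines Theorems 1 and 2. For part 1 we use the following result of Li et al. (2024). Suppose the mean rewards are known, and let $0<\epsilon'\le1/(1-\gamma)$. Then

$$O\Big(\frac1{(1-\gamma)^3\epsilon'^2}\log\frac{SA}{(1-\gamma)\epsilon'\delta}\Big)$$

samples per pair yield, with probability $1-\delta$, a stationary policy that is $\epsilon'$-optimal in unnormalized discounted return. Estimate the mean rewards to accuracy $\epsilon/8$, with failure probability $\epsilon/4$, by Hoeffding's inequality. Then apply the result with $\epsilon'=\epsilon/(4(1-\gamma))$ and $\delta=\epsilon/4$, noting that $1/(1-\gamma)=O(T)$. □

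We turn to on-policy learning with the average return. In each of $K$ episodes the agent deploys a stationary policy for $T$ steps. Its *cumulative regret* is the sum of the regrets of these policies. The upper bound below uses optimism as in Jaksch et al. (2010), together with a Hellinger chain rule of the kind used by Foster et al. (2021).

**Theorem 3.** *Let $W(x)=(1-x)_+$ and $\Gamma=b+\log(SAK^2T)$. There are absolute constants $c,C>0$ such that, if $400\le b\le S$ and $T\ge C\log_A(SA)$, the minimax expected cumulative regret $\mathfrak R_K$ over $\mathcal M(S,A,b)$ satisfies*

$$c\min\{K,\sqrt{SAbK}\}\le\mathfrak R_K\le2+36\sqrt{SA\Gamma K\log(1+KT)}.$$

*Proof.* For the lower bound, return the policy of a uniformly random episode. Apply Theorem 1 with $N=KT$ and with $\epsilon$ a small multiple of $\min\{1,\sqrt{SAb/K}\}$.

For the upper bound we first compare the episode laws $P$ and $\tilde P$ of one policy in two MDPs $M$ and $\tilde M$. Put

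$$h_t=H^2\big(M(s_t,a_t),\tilde M(s_t,a_t)\big),\qquad Z=\sum_{t<T}h_t,\qquad\zeta=\mathbb E_P\min\{1,Z\}.$$

We claim that

$$\mathrm{TV}(P,\tilde P)\le9\sqrt\zeta. \tag{5}$$

Let $P'$ use $\tilde M$ at time $t$ if $\sum_{i\le t}h_i\le1/4$, and use $M$ otherwise. Set $h'_t=h_t$ in the first case and $h_t'=0$ in the second. Then $Z'=\sum_th'_t\le\min\{Z,1/4\}$.

Let $\Lambda_t$ be the square root of the likelihood ratio of $P'$ to $P$ over the first $t$ transitions. Under $P$, the conditional mean of $\Lambda_{t+1}$ given the past is $\Lambda_t(1-h'_t)$. Using $\Lambda_t\le(1+\Lambda_t^2)/2$, we get

$$H^2(P,P')=\mathbb E_P\sum_t\Lambda_th'_t\le\tfrac12\big(\mathbb E_PZ'+\mathbb E_{P'}Z'\big).$$

The pointwise bound $P'\le2P+2(\sqrt{P'}-\sqrt P)^2$ gives $\mathbb E_{P'}Z'\le2\zeta+H^2(P,P')$. Hence $H^2(P,P')\le3\zeta$ and $\mathrm{TV}(P,P')\le\sqrt{6\zeta}$. The laws $P'$ and $\tilde P$ agree on $\{Z\le1/4\}$, so

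$$\mathrm{TV}(P',\tilde P)\le P'(Z>1/4)\le4\zeta+\sqrt{6\zeta}.$$

Adding the two distances proves (5).

Let $n_k(s,a)$ count the visits to $(s,a)$ before episode $k$, and let $\hat M(s,a)$ be their empirical law. Call $\tilde M$ *plausible* if $n_k(s,a)H^2(\hat M(s,a),\tilde M(s,a))\le\Gamma$ at every visited pair. By (4) and a union bound over pairs and counts, $M$ is always plausible with probability at least $1-1/K$.

In each episode the agent chooses a plausible $\tilde M$ and a stationary policy whose return in $\tilde M$ is within $1/K$ of the supremum over such choices. If $M$ is plausible, the triangle inequality gives

$$H^2\big(M(s,a),\tilde M(s,a)\big)\le\min\Big\{1,\frac{4\Gamma}{n_k(s,a)}\Big\}\le\frac{8\Gamma}{n_k(s,a)+4\Gamma}.$$

By (5), the regret of episode $k$ is then at most $1/K+9\sqrt{\mathbb E[X_k\mid\text{past}]}$, where

$$X_k=\min\Big\{1,\;8\Gamma\sum_{s,a}\frac{n_{k+1}(s,a)-n_k(s,a)}{n_k(s,a)+4\Gamma}\Big\}\le16\Gamma\sum_{s,a}\log\frac{n_{k+1}(s,a)+4\Gamma}{n_k(s,a)+4\Gamma}.$$

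Here we used $\min\{1,v\}\le2\log(1+v)$. The sum over $k$ telescopes to at most $16\Gamma SA\log(1+KT)$. Episodes in which $M$ is implausible contribute at most $1$ in expectation. The Cauchy–Schwarz inequality completes the proof. □

A fully time-dependent policy escapes Theorem 1, so it is natural to ask whether a coarse clock is enough. A *$k$-switch policy* is a sequence of decision rules $\pi_0,\dots,\pi_{T-1}$ with $\pi_t\ne\pi_{t+1}$ for at most $k$ values of $t$. We still measure its regret against the best stationary policy.

**Theorem 4.** *Let $W(x)=(1-x)_+$. There are absolute constants $c,C>0$ such that the following holds for $k\ge1$, $400\le b\le S$ and $Ck\log_A(SA)\le T\le S/20$. Every agent that returns a $k$-switch policy after at most $cSAb$ steps has expected regret at least $c/k$ on some MDP in $\mathcal M(S,A,b)$.*

*Proof.* Keep the choice states, vertices, tree and counterweight of Theorem 1, with $\eta=1/40$. Remove their self-loops, so that $q=1$. Put $r=6400k$ and $Q=\lfloor T/(4r)\rfloor$. For large $C$ we have $Q\ge h+2$.

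Replace the reward states by a deterministic cycle with positions $0,\dots,4Q-1$. A step from any of the positions $0,\dots,2Q-1$ earns $1$, and all other steps earn $0$. At a choice state, action $+1$ leads to position $Q$ and action $-1$ to position $3Q$. Suppose the number of steps remaining on entry is $Q$ modulo $4Q$. Then action $+1$ earns $Q$ more in total than action $-1$. If that number is $3Q$ modulo $4Q$, it earns $Q$ less.

For $0\le l<r$, *round* $l$ is the time interval $[T-4Q(l+1),\,T-4Ql)$. Put a chain of $T$ states without decisions in front of each branch. The initial distribution picks a uniform round $l$ and, independently, a branch with probabilities $\frac15,\frac15,\frac15,\frac25$. It then starts at the point of that branch's chain from which the cycle is entered at time $T-4Ql-Q$ for the first three branches, or at time $T-4Ql-3Q$ for the counterweight. All decisions are thus made inside round $l$. The chains and the cycle add at most $5T\le S/4$ states.

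Given the round, the return is a constant plus $\frac Q{2T}\mathbb E[\pm a]$. Here $a$ is the action at the choice state, and the sign is negative exactly on the counterweight branch. If the policy does not switch within the round, then $\mathbb E[\pm a]=\Phi(x^i,y,z)/5$ as in (3), averaged over any randomization.

Plant a uniformly random arm. Let $\delta_l$ be the probability that the returned policy selects a decoy when it traverses the tree in round $l$. By Lemma 2, a round without a switch has regret at least $\frac Q{2T}\cdot\frac{\eta\delta_l}{20}$. A round with a switch has regret at least $-\frac Q{2T}$, and so at least $\frac Q{2T}\big(\frac{\eta\delta_l}{20}-2\big)$.

Apply Lemma 3 to the arm selected in a uniformly random round. For small $c$ it shows that the expected average of the $\delta_l$ is at least $1/2$. At most $k$ rounds contain a switch, and $Q\ge T/(8r)$. The expected regret is therefore at least

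$$\frac Q{2T}\Big(\frac\eta{40}-\frac{2k}r\Big)=\frac Q{6400\,T}\ge\frac ck. \qquad\square$$

We close with three examples.

**Example 1.** Take the average return of Fraser & Létourneau (2022). The ratio $g/f$ in Lemma 1 tends to $1/e$ as $\lambda\to\infty$, and to $1-2/e$ as $\lambda\to0$. So $p=0.3$ gives a reversal. Let $A=2$ and $b=S$, let $T$ be a large multiple of $\log S$, and fix a small $\epsilon$. A near-optimal stationary policy then costs $\Theta(S^2\log S)$ steps. A near-optimal time-dependent policy costs $\tilde O(S)$ steps (Zhang et al., 2024), although it comes from a larger class and must meet a higher benchmark.

**Example 2.** Part 2 of Corollary 1 applies, with $\omega<\infty$, to each of the following:

- discounting truncated after $T$ steps, $W(x)=(e^{-x}-e^{-1})_+/(1-e^{-1})$;
- an average of two discount factors, $W(x)=(e^{-x}+e^{-2x})/2$;
- the power laws $W(x)=(1+x)^{-\beta}$ with $\beta>1/2$.

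**Example 3.** Clustering states can make learning harder even under exponential discounting. Take the construction of Theorem 1 with $\lambda_1=\lambda_2=1$. Give each choice state a twin, and send the counterweight to the twins. At a choice state let action $\pm1$ lead to $s_\pm$, and at its twin let it lead to $s_\mp$. Require both the agent's policy and the benchmark to act alike on twins.

Now $\theta_B=\pm\frac12\mathbb EW((\tau_B+1)/T)$, with the negative sign on the counterweight branch. These numbers are bounded away from zero for every $W$, so (3) and the rest of the proof apply unchanged. Under the parameter conditions of Theorem 1, the best policy that is constant on known clusters of at most two states therefore costs $\Omega(SAbT/\epsilon^2)$ steps.

## 3 CONCLUSION

For horizons that are at least logarithmic, and in the parameter range of Corollary 1, we have determined up to constants the worst-case experience needed to find a good stationary policy for the $T$-step average return. It is proportional to the number of possible transitions, so a bound that counts only shattered states or state-action pairs cannot capture it. The same lower bound holds for every continuous time preference other than exponential discounting. Representation matters in both directions: adding the elapsed time to the state can save a factor of almost $S$, and merging states in pairs can cost that factor.

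These are worst-case results over $\mathcal M(S,A,b)$, and they do not characterize the cost for each individual family. We also leave open the logarithmic gap in Theorem 3, and whether the quadratic cost persists for policies with a bounded internal memory.
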